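# Every Nonnegative Polynomial on the Two-Sphere Is a Sum of Four Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** In diffusion imaging, a fiber orientation distribution can be kept nonnegative by writing it as a sum of squares of polynomials on the unit sphere. We prove that four squares always suffice when their degree is not restricted: every real polynomial that is nonnegative on $\mathbb S^2$ agrees there with a sum of four squares of polynomials. Likewise, if $f$ is a nonnegative ternary form, then $(v_1^2+v_2^2+v_3^2)^Nf$ is a sum of four squares of forms for all $N$ beyond a threshold depending on $f$. Four is optimal in both statements. Thus the coordinate ring of the two-sphere has Pythagoras number four, although those of the plane and of all higher spheres have infinite Pythagoras number. The proof shows that quaternionic vector bundles become trivial after removing the conic at infinity. It gives no bound on the degree of the squares.

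## 1. Introduction

Diffusion-weighted magnetic resonance imaging describes the nerve fibers in a voxel by a probability density on the unit sphere $\mathbb S^2$, the fiber orientation distribution (FOD). A polynomial estimate of this density has to be nonnegative in every direction. Cheng et al. [5] secure this by squaring one polynomial. Chen, Dai, and Han [4] use the larger model

$$f(v)=\sum_{k=1}^r q_k(v)^2=\boldsymbol u(v)^\top\mathbf M\,\boldsymbol u(v),\qquad v\in\mathbb S^2, \tag{1.1}$$

where $\boldsymbol u$ lists the monomials of a given degree and the Gram matrix $\mathbf M\succeq0$ has rank at most $r$. They report that their results hardly depend on $r$, and they tune their regularization toward rank three.

This raises a basic question. If the degree is free, is there one value of $r$ for which (1.1) represents every nonnegative polynomial exactly? We show that $r=4$ works.

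### 1.1. The number of squares

Hilbert [9] proved that a nonnegative ternary form is a sum of squares of rational functions. Four squares suffice, as a case of Pfister's general bound [14]. Cassels, Ellison, and Pfister [3] showed that three do not. These representations have denominators that vary on the sphere, so they do not fit (1.1).

Other results control the denominator. Put $Q=v_1^2+v_2^2+v_3^2$. Reznick [15] proved that $Q^Nf$ is a sum of squares for large $N$ when $f$ is positive definite; see [7] for improved degree estimates. Scheiderer [17] extended this to all nonnegative ternary forms. He also proved that nonnegative polynomials on nonsingular compact real affine surfaces are sums of squares. These theorems give no uniform bound on the number of squares. Without a multiplier, sums of squares of ternary forms of degree $d\ge2$ can need $d+1$ terms [18], and the recent preprint [21] shows that this is the exact number.

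The *Pythagoras number* of a ring is the least $r$ such that every sum of squares is a sum of $r$ squares. Choi, Dai, Lam, and Reznick [6] proved in 1982 that it is finite for real affine curves. They proved that it is infinite for $\mathbb R[x,y]$ and for affine varieties of dimension at least three with Zariski dense real points. General surfaces were left open, and further surfaces with infinite Pythagoras number have since been found [2]. To our knowledge, no affine surface with Zariski dense real points was known to have a finite one.

### 1.2. Quaternionic modules and vector bundles

A sum of four squares is the norm of a quaternion. As in Hurwitz's proof of Lagrange's theorem, one can try to construct an ideal of norm $f$ and show that it is principal. On the plane this fails, since Ojanguren and Sridharan [13] found nonfree projective modules over $\mathbb H[x,y]$. Knus, Parimala, and Sridharan [11] related such modules to rank two bundles on the complex projective plane, and we use their point of view. For real and complex algebraic vector bundles on the two-sphere, see [1, 19].

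Our tools are elementary modifications [8] and deformation theory [10]. We prove that certain equivalence classes are open by deforming chains. This strategy resembles Kollár's treatment of rational curves over local fields [12].

### 1.3. Contributions

1. *We determine the Pythagoras number of the two-sphere.* Every polynomial nonnegative on $\mathbb S^2$, with or without zeros, is a sum of four squares in $\mathbb R[\mathbb S^2]=\mathbb R[v]/(Q-1)$ (Theorem 5.1).

2. *We obtain the optimal number of squares and the uniform denominator together.* For every nonnegative ternary form $f$, the form $Q^Nf$ is a sum of four squares for all large $N$ (Theorem 5.2). Hence every polynomial FOD has a Gram matrix of rank at most four at a sufficiently high order, which depends on the FOD.

3. *We prove a freeness theorem.* Every finitely generated projective module over $\mathbb H\otimes\mathbb R[\mathbb S^2]$ is free (Corollary 4.4).

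### 1.4. Outline of the paper

Section 2 turns the problem into one about bundles. Section 3 shows that small deformations of suitable bundles do not change them away from the conic at infinity. Section 4 moves this conic and proves freeness by descent. Section 5 derives the results on squares, and section 6 concludes. Two deformation arguments of a standard kind are given in the appendix.

## 2. A quaternionic model

### 2.1. Two surfaces and their bundles

We treat two real projective surfaces $X$ at once, each with a distinguished form $h$:

- **(P)** $X=\mathbb P^2$ and $h=Q$;
- **(S)** $X=\{Q(v)=w^2\}\subset\mathbb P^3$ and $h=w$.

Varieties and sheaves are taken over $\mathbb C$, and *real* means compatible with complex conjugation $\sigma$. Put $C=\{h=0\}$ and $U=X\setminus C$. The curve $C$ is a smooth conic without real points. It is ample, and $\nu:=C^2$ equals $4$ in case (P) and $2$ in case (S).

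In case (P), the ring $\mathbb R[U]$ consists of the fractions $f/Q^k$ with $f$ a form of degree $2k$. In case (S), it is $\mathbb R[\mathbb S^2]$. In the latter case $X\cong\mathbb P^1\times\mathbb P^1$, and $\sigma$ exchanges the rulings because the sphere contains no real line. So in both cases every $\sigma$-invariant divisor class is a multiple of the hyperplane class.

A *quaternionic structure* on a vector bundle is an antilinear lift $J$ of $\sigma$ with $J^2=-1$. From now on, a **bundle** means an algebraic vector bundle of rank two on $X$ with such a structure. A *family* over a real variety $T$ is the same kind of object on $X\times T$. The homomorphisms between two quaternionic sheaves form a vector space with a real structure, whose real elements commute with $J$.

We write $E\sim F$ if there is an isomorphism $E|_U\cong F|_U$ commuting with $J$. The trivial bundle is $\mathcal T=\mathcal O^2$ with $J(p,q)=(-\bar q,\bar p)$, where the bar conjugates coefficients. We call $E$ **free** if $E\sim\mathcal T$.

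A real map between twists of $\mathcal T$ is a matrix of the form

$$\begin{pmatrix}p&-\bar q\\ q&\bar p\end{pmatrix},\qquad p\bar p+q\bar q=p_1^2+p_2^2+q_1^2+q_2^2, \tag{2.1}$$

where $p=p_1+ip_2$ and $q=q_1+iq_2$. Take $(p,q)=(iv_1,v_2+iv_3)$ in case (P) and $(p,q)=(w,0)$ in case (S). This shows that $\mathcal T(1)\sim\mathcal T$, so twisting preserves freeness.

A complex line admits no antilinear map with square $-1$. Hence, at a real point, $s$ and $Js$ are independent whenever $s\ne0$.

If $\Gamma$ is a smooth rational curve and $E|_\Gamma\cong\mathcal O_\Gamma(a)\oplus\mathcal O_\Gamma(b)$, where $a,b$ denote degrees, we put $\operatorname{gap}(E,\Gamma)=|a-b|$. We also use the discriminant
$$\Delta(E)=4c_2(E)-c_1(E)^2,$$
which is unchanged by twisting.

**Lemma 2.1.** *Let $E$ be a bundle.*

(i) *The gap is zero on every smooth real hyperplane section with a real point.*

(ii) *We have $\det E\cong\mathcal O(m)$, and $m$ is even in case (P).*

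(iii) *$H^2(\mathcal End\,E(-\Gamma))=0$ if $\Gamma$ is zero, a line, a hyperplane section, or a member of $|C|$.*

(iv) *$\Delta(E)\ge0$.*

*Proof.* If the gap in (i) were positive, the unique line subbundle of maximal degree would be $J$-invariant. This is impossible at a real point. Statement (ii) follows from the invariance of $c_1(E)$ and from (i).

The curves in (i) have Zariski dense union, and $\mathcal End\,E$ is trivial on each. So $\mathcal End\,E\otimes M$ has no sections if the line bundle $M$ has negative degree on hyperplane sections. Taking $M=\omega_X(\Gamma)$ gives (iii) by Serre duality. Taking $M=\mathcal O(-1)$, and using (iii) and Riemann–Roch, we get
$$-h^1(\mathcal End\,E(-1))=4\chi(\mathcal O(-1))-\Delta(E)=-\Delta(E).\qquad\blacksquare$$

### 2.2. The bundle of a nonnegative polynomial

We use Witt's theorem [20]: if an integral curve over $\mathbb R$ has only finitely many real points, then $-1$ is a sum of two squares in its function field.

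**Lemma 2.2.** *Suppose that every bundle on $X$ is free. Let $f$ be a real form on $X$ that is nonnegative on $\mathbb S^2$, where $w=1$ in case (S). Then $h^Nf$ is a sum of four squares of real forms on $X$ for some $N\ge0$.*

*Proof.* Assume $f\ne0$. Every prime divisor over $\mathbb R$ is cut out by a real form, so $f$ is a product of prime forms. A prime factor with infinitely many real zeros changes sign at a general one, and therefore has even multiplicity. Every other factor has constant sign on the sphere. By Euler's four-square identity, we may assume that $f$ is prime and that its curve $Z$ has finitely many real points.

Choose $a,b\in\mathbb R(Z)$ with $a^2+b^2=-1$. On a dense open subset of $Z$, the vector $(1,a+ib)$ spans a $J$-invariant line in $\mathcal T$. Let $E\subset\mathcal T$ consist of the sections whose restrictions to $Z$ lie generically in this line.

The quotient $\mathcal T/E$ is torsion-free of rank one on $Z$, so it has depth one at each closed point of $Z$. By the Auslander–Buchsbaum formula, $E$ is locally free. Thus $E$ is a bundle, and the determinant of $E\to\mathcal T$ has divisor $Z$.

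Since $E$ is free, we obtain a matrix (2.1) over $U$ whose determinant $D$ has divisor $Z\cap U$. For large $k$, the form $h^{2k}D$ is a sum of four squares of forms and has divisor $Z+NC$ with $N\ge0$. It is therefore a constant multiple of $h^Nf$. The constant is positive because both forms are nonnegative on the sphere. ∎

## 3. Modifications along the conic at infinity

We now change a bundle along $C$ only. The aim is to show that such changes produce all of its small deformations.

### 3.1. The modification step

Let $K\subset E|_C$ be a $J$-invariant line subbundle with quotient $L$. The *modification* of $E$ along $K$ is $E'=\ker(E\to L)$, and its *index* is $j=\deg L-\deg K$. Then $E'$ is a bundle and $E'\sim E$. The standard formulas [8, Chapter 2] give

$$0\to L(-C)\to E'|_C\to K\to0, \tag{3.1}$$

together with $c_1(E')=c_1(E)-C$ and $c_2(E')=c_2(E)-c_1(E)\cdot C+\deg L$. Hence

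$$\Delta(E')=\Delta(E)+2j-\nu. \tag{3.2}$$

Modifying $E'$ along $L(-C)$ gives $E(-C)$. We call this the *reverse* modification. Its index is $\nu-j$.

On $C\cong\mathbb P^1$, conjugation is the antipodal map. So a line bundle on $C$ has a quaternionic structure exactly when its degree is odd. If $\det E=\mathcal O(m)$, then $\deg E|_C=2m$, and therefore $j\equiv2m+2\pmod4$.

A **step** is a modification of index $0$ or $2$. Its index is determined by $E$: it is $2$ for even $m$ and $0$ for odd $m$. In both (P) and (S), the reverse of a step is a step. With this value of $j$, put
$$F_E=E|_C\otimes\mathcal O_C(j/2-m).$$
Steps correspond to real sections of $F_E$ without zeros, up to scale. We call $E$ **mild** if $\operatorname{gap}(E,C)\le2$.

**Lemma 3.1.** *A bundle admits a step if and only if it is mild. In that case $F_E$ is one of*

$$\mathcal O_C(1)^2,\qquad\mathcal O_C(2)\oplus\mathcal O_C,\qquad\mathcal O_C^2, \tag{3.3}$$

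*and the sections defining steps are Zariski dense in $H^0(F_E)$. The result of a step is mild.*

*Proof.* If a step exists, then $F_E$ is an extension of $\mathcal O_C(j)$ by $\mathcal O_C$. It is globally generated of degree $j$, so it appears in (3.3).

Conversely, let $E$ be mild. The gap is even. If it is two, the subbundle of degree $m+1$ is $J$-invariant, so $m$ is even. Hence $F_E$ again appears in (3.3). A general section of $F_E$ has no zero, and the real sections are Zariski dense.

Finally, the result of a step admits the reverse step, so it is mild. ∎

Consider a chain of steps $E=E_0\supset E_1\supset\dots\supset E_k$. Let $K_i\subset E_{i-1}|_C$, $L_i$, and $j_i$ be the subbundle, quotient, and index of the $i$th step. Then $j_i+j_{i+1}=\nu$. Let $\mathfrak g_i$ be the sheaf of traceless endomorphisms of $E_i$, and put $\mathfrak g=\mathfrak g_0$. Since $E(-iC)\subset E_i\subset E$, we have

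$$\mathfrak g_i\subset\mathfrak g(iC). \tag{3.4}$$

For $i\ge2$, sequence (3.1) gives maps
$$\varphi_i:K_i\to E_{i-1}|_C\to K_{i-1},\qquad\varphi_i':L_{i-1}(-C)\to E_{i-1}|_C\to L_i.$$
Given $\psi\in\operatorname{Hom}(L_k(-C),K_k)$, we use them to form the composite

$$E(-kC)|_C\to L_1(-kC)\to\dots\to L_k(-C)\xrightarrow{\ \psi\ }K_k\to\dots\to K_1\to E|_C. \tag{3.5}$$

It kills $K_1(-kC)$ and has image in $K_1$, so it is traceless. Denote it by $\lambda(\psi)\in H^0(\mathfrak g(kC)|_C)$.

**Lemma 3.2.** *Let $E$ be mild and $k\ge1$. As the chain of $k$ steps and $\psi$ vary, the sections $\lambda(\psi)$ span $H^0(\mathfrak g(kC)|_C)$ over $\mathbb C$.*

*Proof.* Both $\varphi_i$ and $\varphi_i'$ are given by the wedge product of the subbundles $K_i$ and $L_{i-1}(-C)$ of $E_{i-1}|_C$. Up to a nonzero constant, they are the same binary form of degree $j_i$.

Let $c\in H^0(F_E)$ define the first step. Under the isomorphism $\mathfrak g|_C\cong\operatorname{Sym}^2F_E\otimes\mathcal O_C(-j_1)$, we have, up to a nonzero constant,

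$$\lambda(\psi)=c^2\varphi_2^2\cdots\varphi_k^2\,\psi. \tag{3.6}$$

Here $\psi$ is an arbitrary binary form of degree $\nu-j_k\ge0$.

Fix the first $i-1$ steps. The line bundles $K_i$ and $L_{i-1}(-C)$ have the same degree, since both define steps of $E_{i-1}$. As $H^1(\mathcal O_C)=0$, sequence (3.1) shows that
$$\operatorname{Hom}(K_i,E_{i-1}|_C)\to\operatorname{Hom}(K_i,K_{i-1})$$
is onto. By Lemma 3.1, $\varphi_i$ ranges over a Zariski dense set of forms of degree $j_i$. Its squares therefore span the forms of degree $2j_i$. Likewise, the sections $c^2$ span $H^0(\operatorname{Sym}^2F_E)$, because the summands of $F_E$ have nonnegative degree.

Now take spans in (3.6) successively over $\psi,\varphi_k,\dots,\varphi_2,c$. Multiplication of sections of line bundles of nonnegative degree on $\mathbb P^1$ is surjective, so we obtain the whole space. ∎

### 3.2. Closed chains

Fix a mild bundle $E$. The chains of $n$ steps starting at $E$ are the real points of a smooth real variety $S_n$, constructed inductively from a point $S_0$.

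Indeed, for the last member $E_s$ of a chain $s\in S_n(\mathbb C)$, the bundle $F_{E_s}$ appears in (3.3), by (3.1). Thus $H^1(F_{E_s})=0$, and the spaces $H^0(F_{E_s})$ form a vector bundle on $S_n$ with a real structure. Let $S_{n+1}$ be the open subset of its projectivization given by the sections without zeros. The map $S_{n+1}\to S_n$ is smooth, and the universal modification is a family over $S_{n+1}$.

Every real member of this family is equivalent to $E$. By smoothness, a first-order deformation of the beginning of a chain extends to the whole chain.

A chain of $k$ steps followed by their reverses is a *closed chain*:

$$E_0\supset\dots\supset E_k\supset E_{k-1}(-C)\supset\dots\supset E_0(-kC). \tag{3.7}$$

At this point of $S_{2k}$, the Kodaira–Spencer map of the last member takes values in $H^1(\mathcal End\,E)$. This space equals $H^1(\mathfrak g)$, since $H^1(\mathcal O_X)=0$. Let
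$$\delta:H^0(\mathfrak g(kC)/\mathfrak g)\to H^1(\mathfrak g)$$
be the connecting map. The *leading term* of a section of $\mathfrak g(kC)/\mathfrak g$ is its image in $\mathfrak g(kC)|_C$.

**Lemma 3.3.** *For every $\psi\in\operatorname{Hom}(L_k(-C),K_k)$, there is $\xi\in H^0(\mathfrak g(kC)/\mathfrak g)$ with leading term $\lambda(\psi)$ such that $\delta(\xi)$ lies in the image of the Kodaira–Spencer map at (3.7).*

*Proof.* Work over $\mathbb C[\epsilon]/(\epsilon^2)$ and keep the first $k$ steps fixed. The next step uses the subbundle $L_k(-C)\subset E_k|_C$, whose quotient is $K_k$. Deform this subbundle in the direction $\psi$, and extend the deformation to the remaining steps in any way.

A first-order deformation of a line subbundle of $V|_C$, for a bundle $V$, is locally its image under $1+\epsilon\eta$, where $\eta$ is a traceless local endomorphism of $V$. The modification $V'$ then deforms to $(1+\epsilon\eta)V'[\epsilon]$.

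Apply this observation to each of the $k$ returning steps. On the sets of an open cover, the last member becomes
$$(1+\epsilon\xi_\alpha)\,E(-kC)[\epsilon],\qquad\xi_\alpha=\eta_k+\eta_{k-1}+\dots+\eta_1,$$
where $\eta_i$ is a local section of $\mathfrak g_i$ and $\eta_k$ induces $\psi$. These expressions describe one sheaf, so $\xi_\alpha-\xi_\beta$ is a section of $\mathfrak g$. Hence the $\xi_\alpha$ define a global section $\xi$ of $\mathfrak g(kC)/\mathfrak g$. Up to the sign convention, the Kodaira–Spencer class is $[\xi_\alpha-\xi_\beta]=\delta(\xi)$.

By (3.4), only $\eta_k$ contributes to the leading term. Its contribution is the restriction to $C$ of
$$E(-kC)\subset E_k\xrightarrow{\ \eta_k\ }E_k\subset E.$$
Factoring both inclusions through the members of the chain gives exactly (3.5). ∎

**Theorem 3.4.** *For every mild bundle $E$, there is a chain of steps from $E$ to some $E(-nC)$ at which the Kodaira–Spencer map is onto $H^1(\mathcal End\,E)$.*

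*Proof.* By Lemma 3.2 and induction on the pole order, the sections $\xi$ of Lemma 3.3, for chains of length at most $k$, span $H^0(\mathfrak g(kC)/\mathfrak g)$. Since $C$ is ample, $H^1(\mathfrak g(kC))=0$ for large $k$, and then $\delta$ is onto. Thus the Kodaira–Spencer images of finitely many closed chains span $H^1(\mathfrak g)$.

Concatenate these closed chains, with the appropriate twists. We claim that the Kodaira–Spencer image of the concatenation contains the image of each one. Deform that closed chain as desired and keep the earlier ones fixed. In each later closed chain, extend the deformation along the outward half and return by the reverses of the deformed steps. This only twists the deformed bundle by a power of $\mathcal O(-C)$, so its class is unchanged. ∎

**Theorem 3.5.** *Let $(E_t)$ be a family over a smooth real variety $T$. Suppose that $E_{t_0}$ is mild at a real point $t_0$. Then $E_t\sim E_{t_0}$ for all real $t$ in a Euclidean neighborhood of $t_0$.*

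*Proof.* This follows from Theorem 3.4 and the implicit function theorem. The details are in the appendix. ∎

## 4. Moving the conic

A positive gap on $C$ allows us to lower $\Delta$, by (3.2). When the gap is zero, we will create a positive gap by moving $C$.

Let $G=\mathrm{SL}_3(\mathbb R)$ in case (P), and let $G$ be the identity component of $\mathrm{SO}(3,1)$ in case (S). This connected group acts on $X$. Let $\mathcal C$ be the set of real curves in $|C|$ without real points. These are the definite conics in case (P) and the sections by planes missing the sphere in case (S). All are smooth, and $G$ acts transitively on $\mathcal C$.

**Lemma 4.1.** *Let $E$ be a bundle with trivial determinant. There is a family over a smooth real variety that contains $E$ at a real point and has real members $E_t$ arbitrarily near $E$ with the following properties.*

(a) *The gap of $E_t$ is at most two on every line in $X$, and is zero on a general line.*

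(b) *The smooth curves in $|C|$ on which the gap exceeds two form a set of codimension at least three.*

*Proof.* See the appendix. ∎

Let $\det E$ be trivial. Since $X(\mathbb R)$ is connected, we can choose a real trivialization such that $e\wedge Je>0$ for every nonzero vector $e$ over a real point.

Suppose that $E$ is trivial on a reduced real curve $\Gamma\in|C|$. For a nonzero section $s$ of $E|_\Gamma$, the sections $s,Js$ form a basis of $H^0(E|_\Gamma)$. So $s\wedge Js$ is a nonzero real constant. Replacing $s$ by $as+bJs$ multiplies it by $|a|^2+|b|^2$. Its sign therefore depends only on $\Gamma$, and we call it the *sign of $\Gamma$*. Sections extend to nearby curves because $H^1(E|_\Gamma)=0$, so the sign is locally constant.

**Lemma 4.2.** *Suppose that $\det E$ is trivial, $c_2(E)>0$, and $E$ has property (a). Then $\mathcal C$ contains curves of gap zero of both signs.*

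*Proof.* Some line has positive gap. Otherwise $E$ would be pulled back from the base of a ruling of $X$, after blowing up a point in case (P), and this would force $c_2(E)=0$. By (a) and Lemma 2.1(i), there are thus a nonreal line of gap two and a nonreal line of gap zero.

Let $\ell$ be either of them. It meets $\bar\ell$ in one real point $p$. The curve $\Gamma_0=\ell\cup\bar\ell$ belongs to $|C|$ and has a real equation $h_1$ with $h_1/h\ge0$ on $X(\mathbb R)$. Hence
$$\Gamma_t=\{h_1+th=0\}\in\mathcal C\qquad\text{for }t>0.$$

If $\ell$ has gap zero, then $E$ is trivial on $\Gamma_0$. Evaluation at $p$ shows that the sign of $\Gamma_0$ is positive. The same holds for $\Gamma_t$ with small $t>0$.

Now let $E|_\ell=\mathcal O_\ell(1)\oplus\mathcal O_\ell(-1)$. The values at $p$ of its sections fill a line $\Lambda\subset E_p$. For $\bar\ell$, they fill $J\Lambda\ne\Lambda$. The sequence
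$$0\to E|_{\Gamma_0}\to E|_\ell\oplus E|_{\bar\ell}\to E_p\to0$$
therefore gives $H^1(E|_{\Gamma_0})=0$. Let $s_0$ be a section that vanishes identically on $\bar\ell$ and has a simple zero at $p$ on $\ell$. It extends to sections $s_t$ of $E|_{\Gamma_t}$, holomorphic in $t$ near zero.

Near $p$, choose holomorphic coordinates $x,y$, exchanged by conjugation, such that
$$h_1/h=xy,\qquad\ell=\{y=0\},\qquad\bar\ell=\{x=0\}.$$
Here $\Gamma_t$ is the level set $xy=-t$, so the $s_t$ form one holomorphic section $s$ of $E$ near $p$. It vanishes on $\bar\ell$, and hence $s=xs'$ with $s'(p)\ne0$. For real $t$, we obtain on $\Gamma_t$
$$s_t\wedge Js_t=xy\,(s'\wedge Js')=-t\,(s'\wedge Js').$$
The last factor is positive at $p$, and $\Gamma_t$ has points tending to $p$ as $t\to0$. So the constant $s_t\wedge Js_t$ is negative for small $t>0$. In particular, $s_t$ and $Js_t$ trivialize $E|_{\Gamma_t}$, and the sign is negative. ∎

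We can now prove the central theorem.

**Theorem 4.3.** *In both cases (P) and (S), every bundle is free.*

*Proof.* We use induction on the nonnegative integer $\Delta(E)$. Write $\det E=\mathcal O(m)$.

*Case 1: the gap on $C$ is positive.* The subbundle of maximal degree in $E|_C$ is $J$-invariant. The modification along it has negative index, so it lowers $\Delta$ by (3.2). Hence $E$ is free.

*Case 2: the gap is zero and $m$ is odd.* A step has index zero and again lowers $\Delta$. Hence $E$ is free.

*Case 3: the gap is zero and $m$ is even.* Twist so that $m=0$. Then $c_2(E)=\Delta(E)/4\ge0$.

Suppose first that $c_2(E)=0$. Then $\chi(E)=2$, and $H^2(E)=0$ by Serre duality and Lemma 2.1(i). So $E$ has a nonzero section $s$. The constant $s\wedge Js$ is nonzero, as we see at a real point where $s\ne0$. Thus $E\cong\mathcal T$.

Now let $c_2(E)>0$. By Lemma 4.1 and Theorem 3.5, we may replace $E$ by a nearby equivalent bundle with properties (a) and (b). It has the same Chern classes and still has gap zero on $C$. Consider the open set
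$$G'=\{g\in G:\operatorname{gap}(E,gC)\le2\}.$$
The orbit map $G\to\mathcal C$ is a submersion. By (b), the complement of $G'$ is semialgebraic of codimension at least three, so $G'$ is connected.

For $g\in G'$, the bundle $g^*E$ is mild. By Theorem 3.5, its equivalence class is locally constant on $G'$. Since $G'$ contains the identity,
$$g^*E\sim E\qquad\text{for all }g\in G'.$$

If the gap were zero throughout $G'$, the sign of $gC$ would be constant there. This contradicts Lemma 4.2. So some $g^*E$ with $g\in G'$ has gap two on $C$. It has the same discriminant as $E$ and is free by Case 1. Hence $E$ is free. ∎

**Corollary 4.4.** *In both cases, every finitely generated projective module over $\mathbb H\otimes_{\mathbb R}\mathbb R[U]$ is free.*

*Proof.* Such a module is a vector bundle $V$ on $U$ with a quaternionic structure. Its rank is even, say $2r$, because $U$ has real points. If $r=1$, take a $J$-invariant coherent extension to $X$. Its double dual is a bundle, and Theorem 4.3 applies.

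Let $r\ge2$. Choose a finite-dimensional space of sections that surjects onto $V_z\oplus V_{z'}$ for all $z\ne z'$ in $U$. Dependence of $s$ and $Js$ at a given nonreal point is a condition of real codimension $2(2r-1)>4$. At a given real point, the codimension is $4r>2$. So a general $s$ embeds $\mathcal T|_U$ in $V$ with locally free quotient. This embedding splits since $U$ is affine, and averaging makes the splitting commute with $J$. Induction on $r$ finishes the proof. ∎

## 5. Sums of four squares

**Theorem 5.1.** *Every real polynomial that is nonnegative on $\mathbb S^2$ agrees on $\mathbb S^2$ with a sum of four squares of real polynomials. The Pythagoras number of $\mathbb R[\mathbb S^2]$ is exactly four.*

*Proof.* For the first statement, homogenize, apply Theorem 4.3 and Lemma 2.2 in case (S), and set $w=1$.

For the second, consider the nonnegative Motzkin form
$$f_0=v_1^4v_2^2+v_1^2v_2^4+v_3^6-3v_1^2v_2^2v_3^2.$$
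By [3], $f_0(x,y,1)$ is a sum of four squares in $\mathbb R(x,y)$ but not of three. Stereographic projection identifies this field with the fraction field of $\mathbb R[\mathbb S^2]$. Clearing denominators gives a sum of squares in $\mathbb R[\mathbb S^2]$ that is not a sum of three. ∎

**Theorem 5.2.** *For every nonnegative real ternary form $f$, there is $N_0(f)$ such that $Q^Nf$ is a sum of four squares of real forms for all $N\ge N_0(f)$. This statement is false with three squares.*

*Proof.* Theorem 4.3 and Lemma 2.2 in case (P) give one exponent. Euler's identity gives all larger ones, because $Q$ is a sum of three squares. By [3], $Q^Nf_0$ is not a sum of three squares for any even $N$. ∎

Since $Q=1$ on the sphere, multiplication by $Q^N$ changes neither a density nor its mass. This answers the question about model (1.1).

**Corollary 5.3.** *Let $f$ be an FOD given by a form of even order. At every sufficiently large even order, depending on $f$, it has an exact representation (1.1) with $\operatorname{rank}\mathbf M\le4$. The normalized Motzkin density has no such representation of rank three or less at any order $6+4k$, $k\ge0$.*

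**Corollary 5.4.** *Every real polynomial $f(x,y)$ that is nonnegative on the closed unit disc can be written as $s_0+(1-x^2-y^2)s_1$, where $s_0$ and $s_1$ are each sums of four squares in $\mathbb R[x,y]$.*

*Proof.* By Theorem 5.1, $f=\sum_{i=1}^4(a_i+zb_i)^2$ on the sphere $x^2+y^2+z^2=1$, with $a_i,b_i\in\mathbb R[x,y]$. Average over $z\mapsto-z$. ∎

## 6. Conclusion

Four squares represent every nonnegative polynomial on the two-sphere. Together with the Fejér–Riesz theorem and [6], this completes the list of Pythagoras numbers of spheres: the number is $2$ for $\mathbb S^1$, it is $4$ for $\mathbb S^2$, and it is infinite for $\mathbb S^n$ with $n\ge3$.

The small rank is paid for in degree. Our proof passes through a connectedness argument and gives no estimate of $N_0(f)$. By [16], no bound depending only on $\deg f$ exists in degrees six and above, even if any number of squares is allowed. For positive definite forms, a bound in terms of the degree and the ratio $\max f/\min f$ on the sphere would be the next result needed for imaging.

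## Appendix A. Some proofs of sections 3 and 4

**Proof of Theorem 3.5.** Apply Theorem 3.4 to $E=E_{t_0}$, and twist the last member of the chain by $\mathcal O(nC)$. We obtain a family $(V_s)$ over a smooth real variety $S$ and a real point $s_0$ with three properties:

- $V_{s_0}=E$;
- $V_s\sim E$ for every real $s$;
- the Kodaira–Spencer map at $s_0$ is onto.

Let $I$ be the scheme of triples $(s,t,\phi)$, where $\phi:V_s\to E_t$ is an isomorphism on $X$. It is of finite type because $X$ is projective. The quaternionic structures give $I$ a real structure. At its real points, $s$ and $t$ are real and $\phi$ commutes with $J$.

We claim that $I\to T$ is smooth at $(s_0,t_0,\mathrm{id})$. Let $A'\to A$ be a small extension of local Artin $\mathbb C$-algebras with kernel $\mathfrak a$. Take an $A$-point $(s,t,\phi)$ centered at this point, and a lift $t'$ of $t$ to $A'$. Since $S$ is smooth, $s$ has a lift $s'$.

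Through $\phi$, the vector bundles $V_{s'}$ and $E_{t'}$ are two lifts of the same vector bundle over $A$. They differ by a class in $H^1(\mathcal End\,E)\otimes\mathfrak a$. Changing $s'$ by an element of $T_{s_0}S\otimes\mathfrak a$ changes this class by its Kodaira–Spencer image. We can therefore make the class zero, and then $\phi$ lifts. This proves the claim.

By the implicit function theorem, the image of $I(\mathbb R)$ contains a neighborhood of $t_0$ in $T(\mathbb R)$. For $t$ in this neighborhood, $E_t\cong V_s\sim E$ for some real $s$. ∎

**Proof of Lemma 4.1.** Choose $a$ such that $E(a)$ is globally generated and $H^1(E(a))=0$. Put $W=H^0(E(a))$ and consider
$$0\to\mathcal K\to W\otimes\mathcal O(-a)\to E\to0.$$
The quaternionic structure on $W$ gives the Quot scheme of the middle term a real structure, and the universal quotient inherits $J$.

By Lemma 2.1(iii), $\operatorname{Ext}^2(E,E)=0$. The long exact sequence then shows that $\operatorname{Ext}^1(\mathcal K,E)=0$ and that $\operatorname{Hom}(\mathcal K,E)\to\operatorname{Ext}^1(E,E)$ is onto. So the Quot scheme is smooth at $E$, with surjective Kodaira–Spencer map [10, section 2.2]. Let $T$ be a smooth irreducible real Zariski neighborhood on which the quotients are locally free, $H^1(E_t(a))=0$, and the vanishings of Lemma 2.1(iii) persist. The Kodaira–Spencer map is then onto at every point of $T$.

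Fix a line or a smooth member $\Gamma$ of $|C|$. The restriction
$$H^1(\mathcal End\,E_t)\to H^1(\mathcal End\,E_t|_\Gamma)$$
is onto, because $H^2(\mathcal End\,E_t(-\Gamma))=0$. Thus the restricted family on $\Gamma$ also has surjective Kodaira–Spencer maps.

Consider the locus in $T$ where the gap on $\Gamma$ equals $\gamma>0$. Along the smooth part of this reduced locus, the restricted family is locally constant, by cohomology and base change. Its tangent spaces therefore lie in the kernel of the restricted Kodaira–Spencer map. So its codimension is at least
$$h^1(\mathcal End\,E_t|_\Gamma)=\gamma-1.$$
The gaps are even, since $c_1=0$. Hence positive gap occurs in codimension at least one, and gap greater than two occurs in codimension at least three.

Now let $\Gamma$ vary. By the theorem on fiber dimensions, for $t$ in a dense Zariski open subset of $T$, the same codimension bounds hold in the spaces of curves. The lines in $X$ form a variety of dimension at most two, so this gives (a) and (b). Finally, every Euclidean neighborhood of the point $E$ in $T(\mathbb R)$ is Zariski dense in $T$, and therefore contains such a $t$. ∎
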